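# Repeated Fine-tuning of Softmax Attention Can Take Doubly Exponential Time: A Sharp $K^{1/6}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer softmax transformer learns in-context regression on $K$ orthonormal features in polynomial time. Deng, Sow, Lin and Liang showed that, for aligned feature shifts, one round of fine-tuning also takes polynomial time. We prove that no such guarantee holds for repeated fine-tuning under general shifts, and we determine the worst-case growth of the cost. We construct two fixed domains such that, when gradient descent alternates between them and fits each to a sufficiently small error $\epsilon$, phase $t$ needs $(1/\epsilon)^{c(cK^{1/6})^{t-2}}$ steps, up to the stepsize scaling. After every fine-tuning phase, some feature of the previous domain is predicted worse than by random guessing, although a single parameter solves both domains. No other choice of stopping times that learns each domain avoids the blow-up. Conversely, on any sequence of domains, the logarithm of the phase length grows at a geometric rate of at most $CK^{1/6}$, so the exponent $1/6$ is optimal. The cause is a feedback loop: one forgotten query prolongs a phase, the other queries are overtrained meanwhile, and this creates a deeper plateau in the next phase. Removing already-fitted queries from the loss provably breaks the loop.

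## 1 Introduction

Transformers can solve a new task from examples in their prompt, an ability known as *in-context learning* (ICL). In the regression framework of Garg et al. [1], Huang et al. [2] proved that gradient descent (GD) trains one softmax attention layer to perform ICL on orthonormal features in polynomial time.

Deng et al. [3] extended this model to nonstationary data. They train on a source feature set $V$, fine-tune on an out-of-distribution feature set $U$, and end each phase once every feature has small loss. Assuming that $V^\top U$ is diagonal, they prove that fine-tuning takes $\mathrm{poly}(K,1/\epsilon,1/\eta)$ steps [3, Theorem 5.5] and describe the resulting forgetting [3, Theorem 5.6]. They also discuss removing the assumption.

We ask how far such guarantees extend. The obvious response to forgetting is to return to the source domain, and to keep alternating if necessary. There are good reasons to expect this to work. The attention weights are linear in the parameter, a large multiple of the identity solves all domains at once, and repetition eliminates forgetting in several linear models [6, 7, 8]. We show that alternation can instead diverge.

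Our contributions are the following.

1) We construct two domains on which alternation forgets forever and the phase lengths grow doubly exponentially (Theorem 5.1). Already the first return to the source admits no polynomial time bound.

2) We prove an upper bound for arbitrary domain sequences in arbitrary dimension (Theorem 5.2). Together, the two bounds show that the worst-case growth factor of the logarithmic phase length is $\Theta(K^{1/6})$ per phase.

3) We show that masking fitted queries gives uniformly bounded phase lengths and convergence to a parameter that solves every recurring domain (Theorem 5.4).

## 2 Related Work

**In-context learning:** Training dynamics have been analyzed for linear attention [4] and softmax attention [2]. Lee et al. [5] study how fine-tuning affects ICL in linear attention. The closest work is [3], from which we take the model, the stopping rule and the conservation law for attention weights. It treats one fine-tuning phase under a diagonal shift. The feedback studied here needs several phases.

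**Forgetting under repetition:** For jointly realizable tasks in cyclic order, forgetting vanishes in linear regression [6], in weakly regularized linear classification [7], and for sequential GD on linear classifiers with a fixed number of steps per task [8]. Viewing a phase as a projection onto a margin set is an idea from [7], which also shows that an externally imposed regularization schedule can destroy convergence. Schliserman et al. [9] give two tasks on which sequential margin projections fail for a homogeneous model, because its margin sets are nonconvex. Our margin sets are convex, and the stepsize and target accuracy can stay fixed. The growing margins are generated by GD itself.

**Slow softmax optimization:** Saturation is known to slow softmax policy gradient [10]. Li et al. [11] obtain a doubly exponential lower bound by compounding delays along a chain of states, and Anagnostides et al. [12] compound delays in potential games. Our proof shares this principle. In those constructions the number of stages grows with the size of the instance, whereas here one fixed instance amplifies its delay indefinitely. Related phenomena in larger networks include loss of plasticity [13] and the harm of overtraining for later fine-tuning [14].

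## 3 Preliminaries

**In-Context Learning:** We use the setting of [3]. A *domain* is a matrix $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$ with orthonormal columns, called features, where $K\ge2$. A prompt consists of pairs $(x_i,y_i)$ and a query $x_{\rm query}$. Every feature occurs equally often among the $x_i$. The labels are $y_i=\langle w,x_i\rangle$ with $w\sim\mathcal N(0,I_d)$, and the query is a uniformly random feature.

**Self-Attention Layer:** With parameter $Q\in\mathbb R^{d\times d}$, the prediction is
$$\hat y=\frac{\sum_i \exp(x_i^\top Qx_{\rm query})\,y_i}{\sum_i \exp(x_i^\top Qx_{\rm query})}.$$
For the query $u_k$, the attention on the $K$ features is $p=\mathrm{softmax}(U^\top Qu_k)$, and $\hat y=\sum_jp_j\langle w,u_j\rangle$. The loss of this query is therefore
$$L_{u_k}(Q)=\tfrac12\mathbb E\big[\mathbf 1_{\{x_{\rm query}=u_k\}}(\hat y-\langle w,u_k\rangle)^2\big]=\tfrac1K\,\ell_k(U^\top Qu_k),$$
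where $\ell_k(z)=\frac12\|\mathrm{softmax}(z)-e_k\|^2$. Uniform attention, or random guessing, has loss less than $1/(2K)$.

**Notation:** The norm $\|\cdot\|$ is the Euclidean or operator norm. The symbols $c,C$, and the constants hidden in $\lesssim$ and $O(\cdot)$, are absolute. We write $O_F(x)$ for a matrix of Frobenius norm $O(x)$, and put $P=I_K-\mathbf 1\mathbf 1^\top/K$.

## 4 Repeated Fine-tuning

**Training Algorithm:** Start from $Q_0=0$. Phase $t\ge1$ runs $T_t$ steps of GD on $\sum_{u\in U_t}L_u$ for a domain $U_t$, and takes $Q_{t-1}$ to $Q_t$. The stepsize is a constant $\eta\in(0,K/2]$. Put $h=\eta/K$, and define the *log-length* of phase $t$ as
$$m_t=\tfrac12\log(1+hT_t).$$

**Stopping Rules:** The *threshold rule* of [3] ends phase $t$ at the first iterate with $L_u\le\epsilon/K$ for all $u\in U_t$. Our lower bound needs much less. Call a phase *successful* if, at its end, every query of its domain puts attention at least $1/K$ on the correct feature. For $\epsilon\le1/8$, the threshold rule gives successful phases.

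**Forgetting:** The forgetting of a feature $u\in U_{t-1}$ during phase $t$ is $L_u(Q_t)-L_u(Q_{t-1})$.

## 5 Main Results

**Attention weights.** During a phase on $U$, let $Z=U^\top QU$. Its diagonal and off-diagonal entries are the $\alpha$-type and $\beta$-type weights of [3]. By the chain rule, the phase changes $Q$ by $U\Delta U^\top$, where $\Delta$ is the change in $Z$. The $k$-th column $z$ of $Z$ evolves by
$$z\leftarrow z-h\nabla\ell_k(z).\tag{1}$$
Within a phase, the columns thus interact only through their common stopping time.

### 5.1 Lower Bound for Two Alternating Domains

**Theorem 5.1.** *There are absolute constants $c>0$ and $K_0$ such that, for every $K\ge K_0$, there are domains $V,U$ in $\mathbb R^{2K}$ with the following property. Train on $V,U,V,U,\dots$ with any phase lengths such that $m_1\ge K^2/3$ and all phases are successful. Put $\Gamma_t=c\,(cK^{1/6})^{t-1}m_1$. Then for every $t\ge1$:*

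*(a) $m_{t+1}\ge\Gamma_t$.*

*(b) At $Q_t$, some query $u\in U_{t+1}$ puts attention at most $e^{-\Gamma_t}$ on the correct feature and has $L_u(Q_t)\ge1/(2K)$.*

*The threshold rule with $\epsilon\le e^{-K^2}$ satisfies the hypotheses, with $m_1\ge\frac13\log(1/\epsilon)$.*

We make three remarks.

(1) The domains, the stepsize and $\epsilon$ are fixed as $t\to\infty$. Under the threshold rule, every phase after the first forgets some feature by at least $(\frac12-\epsilon)/K$. Yet $Q=\log(K/\sqrt\epsilon)\,I$ meets the threshold on every domain.

(2) The third phase already has $1+hT_3\ge(1/\epsilon)^{\Omega(K^{1/6})}$. Hence no bound of the form $\mathrm{poly}(K,1/\epsilon,1/\eta)$ holds for relearning the source after a general shift.

(3) After a long first phase, no stopping rule avoids the blow-up unless it sometimes leaves a current query below chance. This remains true if the rule knows both domains in advance.

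Informally, the mechanism is as follows. A query whose $\alpha$-type weight lies $D$ below its $\beta$-type weights needs about $e^{D}/h$ steps to recover. During this time, all other queries are pushed to margin about $D/2$. In our construction, the margins built in phase $t-1$ appear in phase $t$ as an $a\times\Theta(K)$ Hadamard block of $\beta$-type weights, with entries of order $\pm m_{t-1}/\sqrt K$. Training lowers the positive entries relative to the others. This destroys the cancellation in the block and creates a singular value of order
$$\min\{\sqrt a\,m_{t-1},\ \sqrt{K/a}\;m_t\}.$$
One feature of the other domain is aligned with the singular vectors, so this quantity is the depth of the next plateau. If $m_t$ grows like $\lambda^t$, the two terms require $\lambda^2\lesssim\sqrt a$ and $\lambda\lesssim\sqrt{K/a}$. The best choice is $a\asymp K^{2/3}$, which gives $\lambda\asymp K^{1/6}$. The proof is in Appendix B.

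### 5.2 Upper Bound for Arbitrary Domain Sequences

An adversary who picks a new domain in every phase cannot improve the exponent.

**Theorem 5.2.** *For all $d\ge K\ge2$, all $\epsilon\in(0,1)$ and every domain sequence, each phase of the threshold rule terminates, and*
$$m_t\le(CK^{1/6})^t\big(K^2+\log(1/\epsilon)\big)\qquad(t\ge1).$$

**Corollary 5.3.** *Let $K\ge K_0$ and $\epsilon\le e^{-K^2}$. Let $T_t^\star$ be the largest possible length of phase $t$ under the threshold rule, over all dimensions and domain sequences. For $t\ge2$,*
$$(1/\epsilon)^{\,c\,(cK^{1/6})^{t-2}}\ \le\ 1+\frac{\eta T^\star_t}{K}\ \le\ (1/\epsilon)^{(CK^{1/6})^{t}}.$$

A direct Frobenius-norm estimate loses a factor $\sqrt K$ per phase. Improving it requires care because, on a plateau, the squared loss can also *raise* $\beta$-type weights. Appendix C controls both directions of motion by showing that $Q_t$ is positive semidefinite up to errors at the scale of earlier phases.

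### 5.3 Removing the Blow-up

In *masked fine-tuning*, a term $L_u$ is dropped from the objective for the rest of the phase as soon as $L_u\le\epsilon/K$. The phase ends when no term remains. This uses no data from earlier domains.

**Theorem 5.4.** *Let $\epsilon\le1/200$ and $R=\log(K/\sqrt\epsilon)+2$. For masked fine-tuning on any domain sequence in $\mathbb R^d$:*

*(a) $m_t\le C\sqrt d\,R$ for all $t$.*

*(b) At most $dR^2$ phases begin with a query that prefers a wrong feature to the correct one.*

*(c) $Q_t$ converges, and its limit has $L_u\le\epsilon/K$ for every feature of every domain that occurs infinitely often.*

The divergence in Theorem 5.1 is therefore caused by the small gradients of queries that already meet the target accuracy.

## 6 Conclusion

Repeated fine-tuning of softmax attention can diverge on two fixed, jointly solvable domains. In the worst case, the log-length of a phase grows at the geometric rate $\Theta(K^{1/6})$, and masking fitted queries removes this growth. **Limitations:** The results concern constant-stepsize population GD in the one-layer model of [3]. The lower bound needs a long first phase and a very large, unoptimized $K_0$, and it exhibits one forgotten feature per phase. The two bounds match in growth rate, but do not determine the exponent for each small fixed $t$.

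## A Supporting Lemmas

**Notation.** Fix a query index $k$ and call the indices $j\ne k$ *wrong*. Let $z(n)$ follow (1), and write $\ell=\ell_k$, $p(n)=\mathrm{softmax}(z(n))$ and $\xi(n)=z(n+1)-z(n)$. The top wrong weight and the *margin* are
$$\tau(n)=\max_{j\ne k}z_j(n),\qquad \mu(n)=z_k(n)-\tau(n).$$
For a horizon $T$, put $m=\frac12\log(1+hT)$. We write $z=z(0)$, use primes for values at time $T$, and put $\delta=z'-z$.

Let $\chi=\|p\|^2-p_k=\sum_{j\ne k}p_j(p_j-p_k)$. Differentiation gives
$$\xi_k=2hp_k\ell,\qquad \xi_j=hp_j(\chi-p_j)\quad(j\ne k).\tag{2}$$
We also have $2\ell=\chi+1-p_k$ and
$$\tfrac{K}{2(K-1)}(1-p_k)^2\le\ell\le(1-p_k)^2\le K^2e^{-2\mu}.\tag{3}$$

**Lemma A.1.**

*(a) We have $\sum_j\xi_j=0$ and $\|\xi\|_\infty\le\frac12$. The sequence $z_k(n)$ is nondecreasing and $\tau(n)$ is nonincreasing, so $\xi_k(n)\le\mu(n+1)-\mu(n)\le1$. If $\mu(n)\ge0$, then $\xi_j(n)\le0$ for all wrong $j$, and $\mu(n+1)-\mu(n)\le2\xi_k(n)$.*

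*(b) Every wrong $j$ satisfies $z_j'\ge\min(z_j,\tau')-2$.*

*(c) If $z_j\le z_k-1$, then $z'_j\le z_j+1$.*

*(d) We have $\langle z(n),\xi(n)\rangle\le\xi_k(n)\log\frac{Kp_k(n)}{1-p_k(n)}$ and $\sum_n\|\xi(n)\|^2\le1$.*

*Proof.* (a) The sum is conserved because $\ell$ is invariant under adding multiples of $\mathbf 1$ (this is [3, Lemma 5.3]). The bound on $\|\xi\|_\infty$ follows from (2), (3), $h\le\frac12$ and $-p_k\le\chi\le1$.

Take distinct wrong $i,j$ with $z_i(n)\ge z_j(n)$. Then $0\le p_i-p_j\le z_i(n)-z_j(n)$, so
$$\xi_i-\xi_j=h(p_i-p_j)(\chi-p_i-p_j)\ge-(z_i(n)-z_j(n)).$$
The order of the wrong weights is thus preserved, and one index $i$ attains $\tau(n)$ for all $n$. Since $\chi\le p_i$, we get $\xi_i\le0$. If $\mu(n)\ge0$, then $\chi\le0$, so all wrong increments are nonpositive. They sum to $-\xi_k$.

(b) By (2),
$$-\xi_j\le hp_j(p_i-\chi)=e^{z_j(n)-\tau(n)}\big(\tau(n)-\tau(n+1)\big).$$
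Consider the last time $n\le T$ with $z_j(n)\ge\min(z_j,\tau')$. The next step, if there is one, lowers this weight by at most $\frac12$. Afterwards $z_j(n)<\tau'$, so the remaining steps lower it by at most $\int_{\tau'}^\infty e^{\tau'-x}dx=1$.

(c) Since $\chi\le2\ell$, we have $\xi_j\le e^{z_j(n)-z_k(n)}\xi_k$. Put $r_n=z_k(n)-z_k$. Induction gives $z_k(n)-z_j(n)\ge1+r_n/2$. As $r_{n+1}-r_n\le\frac12$,
$$z_j'-z_j\le\sum_ne^{-1-r_n/2}(r_{n+1}-r_n)\le e^{-3/4}\int_0^\infty e^{-r/2}dr<1.$$

(d) Put $r=1-p_k$, and let $\pi_j=p_j/r$ be the induced distribution on wrong indices. Conservation gives $\xi_k=hr(\mathbb E_\pi p_j-\chi)$. Hence
$$\sum_{j\ne k}\xi_j\log p_j=-hr\,\mathrm{Cov}_\pi(p_j,\log p_j)-\xi_k\,\mathbb E_\pi\log p_j\le\xi_k\log(K/r),$$
because the covariance is nonnegative and $\pi$ has entropy at most $\log K$. The first claim follows from $\langle z(n),\xi\rangle=\sum_j\xi_j\log p_j$.

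Along a unit direction $v$, the derivatives of softmax are $\dot p_j=p_j(v_j-\mathbb E_pv)$ and $\ddot p_j=p_j((v_j-\mathbb E_pv)^2-\mathrm{Var}_pv)$. The second derivative of $\ell$ is therefore at most $\|\dot p\|^2+\|\ddot p\|_1\le3\,\mathrm{Var}_pv\le\frac32$. So each step decreases $\ell$ by at least $\|\xi\|^2/(2h)$. Since $0\le\ell\le1$ and $2h\le1$, the second claim follows. ∎

Next we bound the time scales. Let $n_1$ be the first $n$ with $\mu(n)\ge0$.

**Lemma A.2.**

*(a) We have $hn_1\le8Ke^{2\|z\|}$. Moreover, $\ell(z')\le\epsilon$ whenever $hT\ge8Ke^{2\|z\|}+K^5/\epsilon$.*

*(b) If $\mu(0)\ge0$, then $|\mu'-\max(\mu(0),m)|\lesssim\log K$.*

*(c) Let $A$ be a nonempty set of wrong indices that contains every wrong $j$ with $z_j>z_k-1$. Suppose that*
$$D:=\frac1{|A|}\sum_{j\in A}z_j-z_k\ge6K.$$
*Then $p_k(0)\le e^{-D}$, and $p_k(T)\ge1/K$ implies $m\ge D/3$.*

*Proof.* While $\mu<0$, we have $e^\mu/K\le p_k\le\frac12$, so $\xi_k\ge he^\mu/(4K)$. By Lemma A.1(a), each such step decreases $e^{-\mu}$ by at least $h/(8K)$. Since $|\mu(0)|\le2\|z\|$, this bounds $n_1$.

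While $\mu\ge0$, we have $p_k\ge1/K$ and $1-p_k\ge p_ke^{-\mu}$. By (2), (3) and Lemma A.1(a),
$$hK^{-3}e^{-2\mu(n)}\le\mu(n+1)-\mu(n)\le\min\{1,\,4hK^2e^{-2\mu(n)}\}.$$
Each step thus increases $e^{2\mu}$ by an amount in $[2hK^{-3},28hK^2]$. This proves (b) and, with (3), the rest of (a).

For (c), note first that $p_k(0)\le e^{\mu(0)}\le e^{-D}$. As long as $z_k(n)\le z_k+1$, Lemma A.1(c) shows that the coordinates outside $A$ have risen by at most $K-1$ in total. By conservation, the average over $A$ has fallen by at most $K-1$. So $p_k(n)\le e^{K-D}<1/K$ and $\xi_k(n)\le2he^{K-D}$. Reaching $p_k\ge1/K$ therefore requires $2hT\ge e^{D-K}$, which gives $m\ge D/2-K\ge D/3$. ∎

Let $\Pi_m$ be the Euclidean projection onto the convex set $\{y:y_k-y_j\ge m\text{ for all }j\ne k\}$. The optimality conditions give the standard water-filling formula:
$$(\Pi_mx)_j=\min(x_j,\tau)\ \ (j\neq k),\quad(\Pi_mx)_k=\tau+m,\quad\text{where }\sum_{j\ne k}(x_j-\tau)_+=\tau+m-x_k.\tag{4}$$
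In particular, $\Pi_m0=mPe_k$. The map $\Pi_mx$ is 1-Lipschitz in $x$. It is 2-Lipschitz in $m$, since $\Pi_mx=me_k+\Pi_0(x-me_k)$.

**Lemma A.3.**

*(a) If $\mu(0)\ge0$, then $\|z'-\Pi_mz\|\lesssim K$.*

*(b) For every $z$, we have $\|z'-mPe_k\|\lesssim\|z\|+K$.*

*Proof.* (a) By Lemma A.1(a,b), each wrong $j$ has $z_j'=\min(z_j,\tau')-r_j$ with $r_j\in[0,2]$. Put $\tilde z=z+(\sum_jr_j)e_k$. By conservation, $\tau'$ solves the equation in (4) for $\Pi_{\mu'}\tilde z$. Hence $\|z'-\Pi_{\mu'}\tilde z\|\le2\sqrt K$, while $\|\tilde z-z\|\le2K$. Now use Lemma A.2(b), the Lipschitz bounds, and $\Pi_{\max(\mu(0),m)}z=\Pi_mz$.

(b) If $\mu(0)\ge0$, use (a). Otherwise put $n_*=\min(n_1,T)$. Before time $n_*$ we have $p_k\le\frac12$, and $z_k(n_*)-z_k\le\mu(n_*)-\mu(0)\le1+2\|z\|$. Lemma A.1(d) gives
$$\|z(n_*)\|^2\le\|z\|^2+2(1+2\|z\|)\log K+1,$$
so $\|z(n_*)\|\lesssim\|z\|+K$. Put $m_*=\frac12\log(1+h(T-n_*))$. Then $\|z'-m_*Pe_k\|\lesssim\|z(n_*)\|+K$. This is trivial if $n_*=T$, and otherwise follows from (a) started at time $n_*$. Finally, Lemma A.2(a) gives
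$$0\le m-m_*\le\tfrac12\log(1+hn_1)\lesssim\|z\|+\log K.\qquad∎$$

## B Proof of Theorem 5.1

Throughout this section, $K$ exceeds a large absolute constant. Put $\nu=K^{1/6}$, $\zeta=K^{-1/12}$ and $\kappa=1/100$.

### B.1 Construction of the Domains

Let $a\in[K^{2/3},2K^{2/3}]$ be an even integer, and let $b\in(K/4,K/2]$ be a power of two. Choose disjoint sets $\mathcal I,\mathcal J\subset\{4,\dots,K\}$ of sizes $a$ and $b$. Let $H_0$ consist of $a/2$ rows of a Hadamard matrix of order $b/2$, and put
$$H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}\in\{\pm1\}^{\mathcal I\times\mathcal J}.$$
All row and column sums of $H$ vanish, and $\|H\|=\sqrt{2b}$. Define two $K\times K$ matrices.

- $S$ has the block $H/\sqrt{2b}$ on $\mathcal I\times\mathcal J$, its transpose on $\mathcal J\times\mathcal I$, and zeros elsewhere. It is symmetric, with $\|S\|=1$.
- $B$ has the entry $\sqrt{2/(ab)}$ at each $(i,j)\in\mathcal I\times\mathcal J$ with $H_{ij}=1$, and zeros elsewhere. Thus $\|B\|_F=1$.

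Define the unit vectors
$$\psi=\frac1{\sqrt2}\Big(\frac{\mathbf 1_{\mathcal I}}{\sqrt a}+\frac{\mathbf 1_{\mathcal J}}{\sqrt b}\Big),\qquad q=\frac{e_1+2e_2}{\sqrt5}.$$
They satisfy $S\psi=0$, $\psi^\top B\psi=1/\sqrt8$ and $Bq=0$.

Let $G$ be the projection onto coordinates $3,\dots,K$, so that $G+S\succeq0$. The reflection $\Phi=I-(e_3-\psi)(e_3-\psi)^\top$ exchanges $e_3$ and $\psi$, and it commutes with $G$ and $S$. Put
$$M=qq^\top+\sqrt\kappa\,\Phi\,(G+S)^{1/2}.$$
Then $M$ is symmetric, $\|M\|=1$, $Mq=q$, and
$$M^2=qq^\top+\kappa(G+S),\qquad Me_3=\sqrt\kappa\,\psi,\qquad Me_1=q/\sqrt5.\tag{5}$$
The two domains are
$$V=\begin{pmatrix}I\\0\end{pmatrix},\qquad U=\begin{pmatrix}M\\(I-M^2)^{1/2}\end{pmatrix}.$$
Both have orthonormal columns, and $V^\top U=U^\top V=M$.

### B.2 One Idealized Phase

**Lemma B.1.** *Let $Z^\circ=rI+xS$ with $x>0$, and suppose that $g=m-r>0$. Let $\Delta^\circ$ be the change in $Z^\circ$ when each column is replaced by its projection $\Pi_m$, taken for its own query index. Then*
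$$\Delta^\circ=gP-sB+O_F\Big(x+\frac{g+s}\nu\Big),\qquad\text{where } s=\min\Big\{\frac{x\sqrt a}2,\ g\sqrt{\frac{2b}a}\Big\}.$$

*Proof.* Put $\theta=x/\sqrt{2b}$ and $\lambda=\min(\theta,2g/a)$. The nonzero entries of $sB$ equal $\lambda$. Consider column $k$ of $Z^\circ$, with entries $z_j$. By (4), the projection lowers each wrong entry by $(z_j-\tau)_+$ and raises the diagonal by $g+\tau$, where
$$\sum_{j\ne k}(z_j-\tau)_+=g+\tau.$$
In particular, $\tau<\theta$. We bound the distance between this update and column $k$ of $gP-sB$.

*Case $k\notin\mathcal I\cup\mathcal J$.* Here $\tau=-g/K$, and the distance is zero.

*Case $k\in\mathcal I$.* There are $b/2$ wrong entries equal to $\theta$, so $\theta-\tau\le2(g+\theta)/b$. Each wrong entry moves by $O((g+\theta)/K)$, and $|\tau|\lesssim\theta+g/K$. The distance is $O(\theta+g/\sqrt K)$.

*Case $k\in\mathcal J$ and $2g/a\le\theta$.* Here $0\le\tau<\theta$. Among the wrong entries, only the $a/2$ equal to $\theta$ move, each by $\lambda+2\tau/a$. Since $g=a\lambda/2$, the distance is $O(\theta+a\lambda/\sqrt K)$.

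*Case $k\in\mathcal J$ and $2g/a>\theta$.* Here $\lambda=\theta$ and $\tau<0$. The equation for $\tau$ becomes
$$g-K|\tau|=\tfrac a2(\theta-|\tau|)_+\in[0,a\lambda/2].$$
The update equals $ge_k-|\tau|\mathbf 1-sBe_k$, except on the $a/2$ entries equal to $-\theta$, where it differs by at most $|\tau|\le g/K$. The distance is $O(a\lambda/\sqrt K+g\sqrt a/K)$.

There are $a$ columns in $\mathcal I$ and at most $K$ in $\mathcal J$. Summing squares gives a Frobenius error of $O(\sqrt K\theta+a\lambda+g\sqrt{a/K})$. Finally, $\sqrt K\theta\lesssim x$, $a\lambda=s\sqrt{2a/b}\lesssim s/\nu$, and $\sqrt{a/K}\lesssim1/\nu$. ∎

### B.3 Induction over Phases

Write $Q_t-Q_{t-1}=U_t\Delta_tU_t^\top$. Let $W_t=W_{t-2}+\Delta_t$, with $W_{-1}=W_0=0$, be the update accumulated on the domain $U_t$. Phase $t+1$ starts from the weights
$$Z=U_{t+1}^\top Q_tU_{t+1}=W_{t-1}+MW_tM.\tag{6}$$
Set $\rho_0=s_0=\sigma_0=0$. For $t\ge1$ we construct $\rho_t>0$ and $s_t\ge0$ such that, with $\sigma_t=\max(\rho_t,s_t)$,
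$$\|W_t-\rho_tP+s_tB\|_F\le\zeta\sigma_t,\qquad s_t\le\nu\rho_t,\qquad\sigma_{t-1}\le\zeta\sigma_t,\qquad\sigma_t\ge K^2/3.\tag{7}$$
Lemma A.3(a) gives $W_1=m_1P+O_F(K^{3/2})$, so (7) holds for $t=1$ with $\rho_1=m_1$ and $s_1=0$. Assume that it holds up to $t$. No constant below depends on $t$.

**Step 1: Phase $t+1$ starts on a plateau.** We have $\|W_{t-1}\|\le3\sigma_{t-1}$. By (6) and (7),
$$\|Z-\rho_tMPM+s_tMBM\|\le4\zeta\sigma_t,\qquad\|Z\|\le3\sigma_t.$$
We apply Lemma A.2(c) to one of two columns.

Suppose that $s_t\ge100\rho_t$, so $\sigma_t=s_t$. Take $k=3$, and let $A$ contain all wrong indices. By (5),
$$Z_{33}\le\kappa(\rho_t-s_t/\sqrt8)+4\zeta\sigma_t\le(-0.0034+4\zeta)\sigma_t.$$
The wrong entries of this column have average at least $-3\sigma_t/\sqrt{K-1}$. Hence $D\ge\sigma_t/300\ge\rho_t/3$.

Suppose instead that $s_t<100\rho_t$, so $\sigma_t\le100\rho_t$. Take $k=1$. By (5), $Bq=0$ and $\|Pq-q\|\lesssim K^{-1/2}$,
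$$\big\|Ze_1-\tfrac{\rho_t}5(e_1+2e_2)\big\|\lesssim\zeta\rho_t.$$
Thus $Z_{j1}\le Z_{11}-1$ for all $j\ge3$, and we may take $A=\{2\}$. This gives $D\ge\rho_t/6\ge\sigma_t/600$.

In both cases, $D\ge\max(\rho_t/6,\sigma_t/600)\ge6K$. Since phase $t+1$ is successful, the chosen query satisfies
$$p_k(0)\le e^{-\sigma_t/600},\qquad m:=m_{t+1}\ge\max\Big\{\frac{\rho_t}{18},\frac{\sigma_t}{1800}\Big\}.\tag{8}$$

**Step 2: The phase is close to the idealized one.** Put $x=\kappa\rho_t$, $r=\rho_{t-1}+x$ and $Z^\circ=rI+xS$. By (7) and (8), $r\le(1800\zeta+0.18)m\le m/2$. Hence $g=m-r\ge m/2$.

We have $P=I+O_F(1)$ and $MPM=\kappa(I+S)+O_F(1)$. So (6) and (7) give
$$Z=Z^\circ+O_F(\sigma_t).$$
Let $z$ and $z^\circ$ be corresponding columns of $Z$ and $Z^\circ$, and let $z'$ be the actual column at the end of the phase. We claim that
$$\|z'-\Pi_mz^\circ\|\lesssim\|z-z^\circ\|+K.\tag{9}$$
If $z$ has nonnegative margin, this follows from Lemma A.3(a). Otherwise $\|z-z^\circ\|\ge r/4$, because $z^\circ$ has margin at least $r/2$. Since $\|z^\circ\|\le2r$, we then have $\|z\|+\|z^\circ\|\lesssim\|z-z^\circ\|$. Now (9) follows from Lemma A.3(b) and $\|\Pi_mz^\circ-mPe_k\|\le\|z^\circ\|$.

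Sum the squares of (9) over the columns. Since $K^{3/2}\lesssim\sigma_t$, Lemma B.1 yields
$$\Delta_{t+1}=gP-sB+O_F\big(\sigma_t+(g+s)/\nu\big).\tag{10}$$

**Step 3: The scale grows.** Put $\rho_{t+1}=\rho_{t-1}+g$ and $s_{t+1}=s$. Then $s_{t+1}\le g\sqrt{2b/a}\le\nu\rho_{t+1}$. By (7), $\sigma_t\le\nu\rho_t$. Combining this with (8) gives
$$\sigma_{t+1}\ge s\gtrsim\min\{\nu^2\rho_t,\ \nu m\}\gtrsim\nu\sigma_t.\tag{11}$$
For large $K$, this implies the last two conditions of (7). Adding $W_{t-1}=\rho_{t-1}P+O_F(\sigma_{t-1})$ to (10) and using (11),
$$\|W_{t+1}-\rho_{t+1}P+s_{t+1}B\|_F\lesssim\sigma_t+\sigma_{t+1}/\nu\lesssim\zeta^2\sigma_{t+1}.$$
The left side is thus at most $\zeta\sigma_{t+1}$ for large $K$, which closes the induction.

**Completing the proof.** By (11), $\sigma_t\ge(c\nu)^{t-1}m_1$. Part (a) and the attention bound in (b) now follow from (8). That attention is also at most $e^{-6K}\le1/(2K)$, so (3) gives $\ell\ge\frac12$, that is, $L_u\ge1/(2K)$.

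Under the threshold rule, all phases terminate by Lemma A.2(a) and are successful by (3). In the first phase, $\mu(0)=0$ and $\epsilon\ge\ell(z')\ge e^{-2\mu'}/(2K^2)$. For $\epsilon\le e^{-K^2}$, Lemma A.2(b) gives
$$m_1\ge\tfrac12\log(1/\epsilon)-O(\log K)\ge\tfrac13\log(1/\epsilon).\qquad∎$$

## C Proof of Theorem 5.2

The notation of Appendix B is no longer in force. We first bound the update of one column in a given direction, using the notation of Appendix A.

**Lemma C.1.** *Let $N\ge K^2$, $\omega,\beta\ge0$ and $z=y+f$. Suppose that*
$$\omega+m+\|z\|\lesssim N,\quad\|y\|\le\omega,\quad\|f\|+\frac N{\sqrt K}\lesssim\beta,\quad\|z\|^2\le4\omega z_k+6\beta^2.$$
*Then for every unit vector $x\in\mathbb R^K$,*
$$\langle x,\delta\rangle^2\lesssim N^2x_k^2+\sum_jx_j^2\Big(N|y_j|+\omega|z_j|+\frac{N\omega}{\sqrt K}\Big)+\beta^2.$$

*Proof.* Let $\delta^+$ and $\delta^-$ be the positive and negative parts of $\delta$ on the wrong coordinates. Note that $K\lesssim\beta$ and $\omega\lesssim N\lesssim\beta^2$. Lemma A.3(b) gives
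$$|\delta_k|\lesssim N,\qquad\|\delta^+\|+\|\delta^-\|\lesssim\|z\|+\beta.$$
If $z_k<2$ or $\|z\|^2\le12\beta^2$, then $\|z\|\lesssim\beta$ and the claim follows. We may therefore assume that
$$z_k\ge2,\qquad12\beta^2<\|z\|^2\le8\omega z_k.$$
Let $F=\{j\ne k:z_j\ge z_k/2\}$. By Lemma A.1(c), $\delta_j^+\le1$ outside $F$.

*Rising weights.* By Cauchy–Schwarz and $\|\delta^+\|^2\lesssim\omega z_k$,
$$\langle x,\delta^+\rangle^2\lesssim\omega z_k\sum_{j\in F}x_j^2+K\lesssim\omega\sum_jx_j^2|z_j|+\beta^2.$$

*Falling weights.* Lemma A.1(b) gives $\delta_j^-\le(z_j-\tau')_++2$. We first show that $\|\delta^-\|_1\lesssim N$. If $\tau'\ge z_k/2$, then
$$\|\delta^-\|_1\le\sum_{j\in F}z_j+2K\le\frac{2\|z\|^2}{z_k}+2K\le16\omega+2K.$$
If $\tau'<z_k/2$, then $\delta^+$ vanishes on $F$. Conservation then gives $\|\delta^-\|_1=\delta_k+\|\delta^+\|_1\le\delta_k+K$. Both bounds are $O(N)$.

Next, $\tau'$ is at least the mean of the final wrong weights. By conservation,
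$$\tau'\ge\frac{\sum_{j\neq k}z_j-\delta_k}{K-1}\ge-\frac{C(\omega+\beta)}{\sqrt K}.$$
Put $\phi_j=\min\{\delta_j^-,\,|y_j|+C\omega/\sqrt K\}$. Then $0\le\delta_j^--\phi_j\le|f_j|+C\beta/\sqrt K+2$, so $\|\delta^--\phi\|\lesssim\beta$. Finally, Cauchy–Schwarz gives
$$\langle x,\phi\rangle^2\le\|\phi\|_1\sum_jx_j^2\phi_j\lesssim N\sum_jx_j^2\big(|y_j|+\omega/\sqrt K\big).$$
Adding the contributions of $\delta_k$, $\delta^+$ and $\delta^-$ proves the lemma. ∎

*Proof of Theorem 5.2.* Let $\lambda=C_*K^{1/6}$, where $C_*\ge2$ is an absolute constant chosen last. No hidden constant will depend on $C_*$. For all integers $i$, put
$$N_i=\lambda^i\big(K^2+\log(1/\epsilon)\big).$$
Define the orthogonal projections $P_i=U_iPU_i^\top$, and define $E_i$ by
$$Q_i=Q_{i-1}+m_iP_i+E_i.$$
Conservation of column sums gives $E_i=P_iE_i$. By Lemmas A.2(a) and A.3(b), every phase terminates, and
$$m_i\lesssim\|Q_{i-1}\|+\log(K/\epsilon),\qquad\|E_i\|_F\lesssim\|Q_{i-1}\|_F+K^{3/2}.\tag{12}$$
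It suffices to prove that $\|Q_t\|\le N_{t+1}$ for all $t$. This holds for $t=0$, and for $t=1$ because $\|Q_1\|\lesssim N_0$. Assume it up to some $t\ge1$.

**Step 1: Frobenius bounds.** By (12), $m_i\lesssim N_i$ for $i\le t+1$. Hence $\|Q_i\|_F\le C_1(\sqrt KN_i+\|Q_{i-1}\|_F)$ for an absolute constant $C_1$. If $C_*\ge2C_1$, induction gives $\|Q_i\|_F\le2C_1\sqrt KN_i$ for $i\le t$. With $\bar E=\sum_{i<t}E_i$, it follows that
$$\|Q_{t-1}\|_F+\|E_t\|_F\lesssim\sqrt KN_{t-1},\qquad\|\bar E\|_F\lesssim\sqrt KN_{t-2}.\tag{13}$$

**Step 2: The hypotheses of Lemma C.1.** Let $U=U_{t+1}$, $N=N_{t+1}$ and $\omega=m_t$. For the $k$-th feature $u$ of $U$, put
$$z=U^\top Q_tu,\qquad y=\omega U^\top P_tu,\qquad f=U^\top(E_t+Q_{t-1})u,$$
$$\beta_k^2=\|E_tu\|^2+\|Q_{t-1}u\|^2+\omega|u^\top\bar Eu|+N^2/K.$$
We have $Q_t=\sum_{i\le t}m_iP_i+E_t+\bar E$, with every $P_i\succeq0$ and $E_t=P_tE_t$. Therefore
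$$z_k\ge\omega\|P_tu\|^2-\|P_tu\|\,\|E_tu\|-|u^\top\bar Eu|.$$
Multiplying by $2\omega$ and applying the AM–GM inequality,
$$\omega^2\|P_tu\|^2\le2\omega z_k+\|E_tu\|^2+2\omega|u^\top\bar Eu|.$$
Hence $\|z\|^2\le2\omega^2\|P_tu\|^2+2\|f\|^2\le4\omega z_k+6\beta_k^2$. The other hypotheses of Lemma C.1 follow from the definitions and Step 1.

By Cauchy–Schwarz, $\sum_k|u_k^\top\bar Eu_k|\le\sqrt K\|\bar E\|_F$. Since $N_tN_{t-2}=N_{t-1}^2$, (13) gives
$$\sum_k\beta_k^2\lesssim KN_{t-1}^2+N_{t+1}^2.$$

**Step 3: The operator norm.** The matrices with columns $y$ and $z$ have operator norms at most $\omega$ and $N$, respectively. Their rows thus have $\ell_1$ norms at most $\sqrt K\omega$ and $\sqrt KN$. Sum Lemma C.1 over $k$ and take the supremum over unit vectors $x$:
$$\|Q_{t+1}-Q_t\|^2\lesssim N_{t+1}^2+\sqrt KN_tN_{t+1}+KN_{t-1}^2=\Big(\frac1{\lambda^2}+\frac{\sqrt K}{\lambda^3}+\frac K{\lambda^6}\Big)N_{t+2}^2.$$
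The factor in parentheses is at most $3/C_*^2$. For large $C_*$ we obtain
$$\|Q_{t+1}\|\le N_{t+1}+\tfrac12N_{t+2}\le N_{t+2}.$$
This closes the induction, and (12) gives the theorem. ∎

Corollary 5.3 follows from Theorems 5.1 and 5.2, since $1+hT_t=e^{2m_t}$ and $K^2\le\log(1/\epsilon)$.

## D Proof of Theorem 5.4

We track the distance to a common solution, in the spirit of the perceptron argument [15] and the projection analysis of [7]. Lemma A.1(d) makes this possible for our nonconvex loss.

Under masking, each column follows (1) until the first time that $\ell\le\epsilon$. At every executed step, (3) gives $1-p_k>\sqrt\epsilon$, so $\log\frac{Kp_k}{1-p_k}\le R-2$. By Lemma A.1(d),
$$\|z'-Re_k\|^2-\|z-Re_k\|^2\le-4\delta_k+\sum_n\|\xi(n)\|^2,$$
where the sum is over the executed steps. We claim that this sum is at most $2\delta_k$.

If $\mu(0)\ge0$, then Lemma A.1(a) gives $\|\xi\|^2\le2\xi_k^2\le\xi_k$ at every step. If $\mu(0)<0$, then $\mu(n_1)\le1$. At the end, $1-p_k\le\sqrt{2\epsilon}\le0.1$, so $\mu'\ge\log9>2$. Lemma A.1(a) then gives $\delta_k\ge\frac12$, and the claim follows from $\sum_n\|\xi(n)\|^2\le1$.

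Let $\delta_{t,k}\ge0$ be the increase of the $k$-th $\alpha$-type weight in phase $t$. A phase changes only the block $U_t^\top QU_t$ of $Q$. Summing over its columns gives
$$\|Q_t-RI\|_F^2\le\|Q_{t-1}-RI\|_F^2-2\sum_k\delta_{t,k}.$$
Since $Q_0=0$, we obtain $\|Q_t\|\le2\sqrt d\,R$ and $\sum_{t,k}\delta_{t,k}\le dR^2/2$.

Part (a) follows from Lemma A.2(a). Part (b) holds because each column that starts with negative margin contributes at least $\frac12$ to the sum. Every other column moves by at most $2\delta_{t,k}$ in norm. Hence $\sum_t\|Q_t-Q_{t-1}\|_F<\infty$, and $Q_t$ converges. A recurring domain meets the threshold along a subsequence of $(Q_t)$, so by continuity it does so at the limit. This proves (c). ∎
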